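# The Minimax Regret of Deterministic Online Nonconvex Optimization with Linear Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online Newton method OPEN-M of Lupien and Lesage-Landry is stated to have $O(V_T+1)$ dynamic regret under time-varying linear equality constraints, where $V_T$ is the variation of the optima. Its hypotheses are smoothness and a bounded inverse Hessian at the optimum, without convexity. We show that no deterministic algorithm has this guarantee, and we determine the optimal one. For $n$ variables and $1\le p<n$ constraints, let $m=n-p$ and $q=\min\{p,m\}$. Fix the dimension and the problem constants, with the Lipschitz constant of the loss large enough. For variation budgets $V$ between a large constant and $T^{1/(m+1)}$, the deterministic minimax regret is
$$\Theta\big(V^{m+1}\big)\ \text{ if } q\le2,\qquad \Theta\Big(V^{\frac{3(m+1)}{q+1}}\,T^{\frac{q-2}{q+1}}\Big)\ \text{ if } q\ge3 .$$
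The lower bound uses fixed constraints and holds however much they are violated. The matching algorithm handles time-varying constraints with $O(V_T+1)$ violation. It uses full knowledge of past losses and is not computationally efficient.

## I. Introduction

In online optimization, a decision is committed before the loss and the constraints of the round are known. Dynamic regret compares these decisions with the optimum of each round. It can only be small if the optima move slowly, so bounds are usually expressed through their total variation $V_T$ [2].

Regret of order $V_T+1$ is known for smooth strongly convex losses [3] and for smooth convex losses whose gradients vanish at the optimum [4]. Multiple minimizers are allowed in [5] under semi-strong convexity. Time-varying constraints are treated in [6] by a saddle-point method, again for convex problems.

Second-order methods offer a way to dispense with convexity. For unconstrained problems, the online Newton's method of [7] has $O(V_T+1)$ regret if the Hessian is boundedly invertible at the optimum, Lipschitz around it, and the optimum moves slowly. Lupien and Lesage-Landry [1] extend the method to time-varying linear equality constraints. They state the same order for regret and constraint violation under the same Hessian conditions.

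Under constraints, however, the relevant curvature is that of the Hessian restricted to the feasible directions. Lemma 2 of [1] bounds the inverse of this reduced Hessian by the inverse of the full one. The step is valid for positive definite Hessians but fails for indefinite ones. Some curvature does survive, because each constraint can flatten at most one direction. It is therefore not clear what the hypotheses of [1] permit. Deterministic algorithms can be forced to have linear regret on general nonconvex losses [8], but that result does not account for smoothness, curvature or the variation of the optima.

In this work, we find the deterministic minimax regret under these hypotheses, up to constants that depend on the dimension and the problem parameters. In the range given in the abstract, it is always superlinear in the variation budget $V$. Sublinear regret is attainable exactly when $V=o(T^{1/(n-p+1)})$, rather than $V=o(T)$. When there are at least three constraints and three degrees of freedom, the regret grows polynomially in $T$ even for bounded $V$. The violation bound of [1], in contrast, can be kept. To our knowledge, neither the lower bound nor the matching upper bound was previously known.

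Several ingredients are borrowed. The lower bound penalizes the point just played, as in [8], [9], and hides bumps from local queries, as in [10]. The algorithm uses the work function of [9] and its linear tilts, which Sellke [11] used to chase convex bodies; see also [12], and [13] for a use of chasing to control violation. Auerbach bases are used much as in $\ell_1$ sampling [14]. The main new step extracts a regret bound from the work function for nonconvex sets of minimizers. It measures a family of separating cones, in the spirit of the Alexandrov–Bakelman–Pucci estimate [15].

## II. Background

### A. Problem definition

The problem at round $t=0,1,\dots,T$ is
$$\min_{x\in\mathbb R^n} f_t(x)\quad\text{s.t.}\quad A_tx=b_t, \tag{1}$$
where $f_t$ is twice differentiable and $A_t\in\mathbb R^{p\times n}$ has rank $p$, with $1\le p<n$. Let $K_t$ be the feasible set and $x_t^*$ a global minimizer. The point $x_0$ is given, and each later decision $x_t$ is chosen before round $t$ is revealed. All norms are Euclidean. We write
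$$R_{\rm d}(T)=\sum_{t=1}^T\big[f_t(x_t)-f_t(x_t^*)\big],\qquad \mathrm{Vio}(T)=\sum_{t=1}^T\|A_tx_t-b_t\|,$$
and $V_T=\sum_{t=1}^T\|x_t^*-x_{t-1}^*\|$. Throughout,
$$m=n-p,\qquad q=\min\{p,m\},\qquad \alpha=\min\Big\{1,\frac3{q+1}\Big\}.$$

An algorithm has *full information* if it sees all of $(f_t,A_t,b_t)$ after round $t$. It is *local* if it sees the constraints but, in each round, only evaluates the revealed losses and their derivatives at finitely many points. OPEN-M is local.

If (1) has several minimizers, the instance designates one as $x_t^*$ without announcing it. With unique minimizers and full information, replaying $x_{t-1}^*$ gives regret $O(V_T)$ under Assumption 3 below. A stronger lower bound therefore needs either ties or local access. We treat both cases.

### B. Assumptions

The following hypotheses of [1] hold at every round, with $u=x_t^*$.

**Assumption 1.** $\|\nabla^2f_t(u)^{-1}\|\le1/h$.

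**Assumption 2.** $\|\nabla^2f_t(x)-\nabla^2f_t(u)\|\le L\|x-u\|$ whenever $\|x-u\|<\beta$.

**Assumption 3.** $|f_t(x)-f_t(u)|\le l\|x-u\|$ for all $x$.

We also require $\|x_0-x_0^*\|\le\gamma$, $\|x_t^*-x_{t-1}^*\|\le\bar v$ and $\|A_t\|\le a$. The theorems of [1] prescribe particular values of $\gamma$ and $\bar v$, whereas we allow any positive values. That paper also takes the Hessian to be invertible so that its update is defined. We do not impose this away from the optimum.

Let $\mathcal R(T,V)$ be the least worst-case regret of a deterministic full-information algorithm over such instances with $V_T\le V$. The letters $c,C$ denote positive constants that depend only on $n,h,L,\beta,l,a,\gamma,\bar v$ and may change from line to line.

### C. Reduced Hessian identities

Let $S_t$ be the set of global minimizers $u$ of (1) that satisfy Assumptions 1–3. It contains $x_t^*$. It is also closed: if $u_j\to u$ with $u_j\in S_t$, then Assumption 2 gives $\nabla^2f_t(u_j)\to\nabla^2f_t(u)$, and every condition passes to the limit.

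**Lemma 1.** *Let $u\in S_t$, let $H=\nabla^2f_t(u)$, and let $\tilde H=\Pi H|_{\ker A_t}$, where $\Pi$ is the orthogonal projector onto $\ker A_t$. Then:*

1. *$\|\nabla f_t(u)\|\le l$ and $\|H\|\le M:=4l/\beta+L\beta/6$;*
2. *$\tilde H\succeq0$, and at most $q$ of its eigenvalues are smaller than $h$;*
3. *$\|\tilde H(u'-u)\|\le\frac L2\|u'-u\|^2$ for all $u'\in S_t$ with $\|u'-u\|<\beta$.*

*Proof.* Assumption 3 bounds the gradient. Together with Taylor's formula at $u\pm v$, it gives $|v^\top Hv|\le2l\|v\|+\frac L3\|v\|^3$. Taking $\|v\|=\beta/2$ bounds $H$.

Minimality gives $\tilde H\succeq0$. Suppose that $p+1$ eigenvalues are below $h$. The span of their eigenvectors contains some $v\ne0$ with $Hv=\Pi Hv$, since this imposes only $p$ linear conditions. Then $\|Hv\|=\|\tilde Hv\|<h\|v\|$, contradicting Assumption 1. There are $m$ eigenvalues in all, so part 2 follows.

For part 3, expand $\nabla f_t(u')$ around $u$ and use $\Pi\nabla f_t(u')=\Pi\nabla f_t(u)=0$. ∎

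## III. Lower Bound

### A. Hard losses

In this section $x=(y,z)\in\mathbb R^m\times\mathbb R^p$, and the constraint is $az=0$ at every round. For $I=\{i_1,\dots,i_k\}\subseteq\{1,\dots,m\}$ with $1\le k\le q$, and for $\varphi\in\mathbb R$, define
$$F^\pm_{I,\varphi}(y,z)=\sum_{i\notin I}\sin^2y_i\pm\Big[\sum_{j\le k}\sin z_j\,\sin(y_{i_j}-\varphi)+\sum_{j>k}\sin^2z_j\Big].$$
On the feasible set, this function is flat in the directions of $I$. Call $y$ *good* if $y_i\in\pi\mathbb Z$ for $i\notin I$ and $\operatorname{dist}(y_i-\varphi,\pi\mathbb Z)\le\pi/4$ for $i\in I$.

Fix a smooth $\chi:\mathbb R^m\to[0,1]$ that is supported in the unit ball, equals one only at the origin, and has $\nabla^2\chi(0)\prec0$. A *bump* is a function $\chi_{s,r}(y)=r^3\chi((y-s)/r)$ with $0<r\le1$.

**Lemma 2.** *The following hold.*

1. *After adding or subtracting at most two bumps, $F^\pm_{I,\varphi}$ is $l_0$-Lipschitz and has an $L_0$-Lipschitz Hessian, where $l_0,L_0$ depend only on $n$.*
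2. *If $y$ is good, then $(y,0)$ is a constrained minimizer of $F^\pm_{I,\varphi}$ with value zero. Every eigenvalue of the Hessian there has modulus at least $1/\sqrt2$.*
3. *At any given point, one of the two signs makes $F^\pm_{I,\varphi}$ nonnegative.*

*Proof.* The derivatives of order at most three of all terms are bounded uniformly in $\varphi,s,r$, which gives part 1. At $(y,0)$ with $y$ good, the Hessian is block diagonal after a permutation. Its blocks are scalars $\pm2$ and the matrices
$$\pm\cos(y_{i_j}-\varphi)\begin{bmatrix}0&1\\1&0\end{bmatrix}.$$
This gives part 2. Part 3 holds because the first sum is nonnegative. ∎

### B. Regret lower bound

**Theorem 1.** *There is a constant $C_n$, depending only on $n$, with the following property. Suppose that $l\ge C_nh^2/L$ and $V_0\le V\le T^{1/(m+1)}$, where $V_0\ge1$ depends only on $n$ and the problem constants. For every deterministic full-information algorithm, there is an instance with fixed constraints, globally Lipschitz Hessians and $V_T\le V$ on which*
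$$R_{\rm d}(T)\ge c\,V^{(m+1)\alpha}\,T^{1-\alpha}. \tag{2}$$
*If the algorithm is local, the instance can be chosen so that every $x_t^*$ is the unique global minimizer and has a positive definite reduced Hessian.*

*Proof.* Let $\lambda=2hL_0/L$. Replacing $f$ by $2h\lambda^2f(\cdot/\lambda)$ turns the constants $(1/2,L_0,l_0)$ of Assumptions 1–3 into $(h,L,4L_0l_0h^2/L)$. It also multiplies lengths by $\lambda$ and regret by $2h\lambda^2$. Take $C_n=4L_0l_0$ and $c_0=\min\{1,\bar v\}/\lambda$. It then suffices to build an instance with constants $(1/2,L_0,l_0)$ whose optima have steps at most $c_0$ and variation at most $c_0V$.

We define the losses first, while keeping many candidate paths of optima available. At each round, the sign is chosen so that $F^\pm_{I,\varphi}(x_t)\ge0$. This is legitimate because the algorithm is deterministic. Unless stated otherwise, the loss is $F^\pm_{I,0}$ with $I=\{1,\dots,q\}$. All candidates start at $x_0=0$.

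*Stage 1: spreading over a lattice.* Let $B=\lceil2\pi/c_0\rceil$ and $Q=\lfloor c_0V/(4\pi m)\rfloor$. For each $i=1,\dots,m$, run $Q$ sweeps of $B$ rounds. In round $j$ of a sweep, use $F^\pm_{\{i\},\varphi}$, where $\varphi$ is chosen so that both $0$ and $j\pi/B$ lie within $\pi/4$ of $\varphi+\pi\mathbb Z$. A midpoint on the circle $\mathbb R/\pi\mathbb Z$ has this property.

During a sweep, a candidate at a point of $\pi\mathbb Z^m$ can either stay still or advance by $\pi$ along coordinate $i$ in $B$ equal steps. It is good at every round in both cases. Hence every point of $\pi\{0,\dots,Q\}^m$ is reached by a candidate of length at most $c_0V/4$.

*Stage 2: spreading along the flat directions.* Set
$$T'=\begin{cases}\lceil V^{m+1}/2\rceil,&q=1,\\ \lceil T/2\rceil,&q\ge2,\end{cases}\qquad r=c_1\Big(\frac{V^{m+1}}{T'}\Big)^{1/(q+1)},$$
where $c_1$ is a small constant. Since $V^{m+1}\le2T'$, we can ensure that $r\le\min\{1/16,c_0/8\}$.

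A *site* is a point of $\pi\{0,\dots,Q\}^m$ plus a vector of $4r\mathbb Z^q\times\{0\}$ of norm at most $1/4$. Sites are at least $4r$ apart, and their number is
$$N\ge cV^mr^{-q}.$$
In $B$ further rounds, every site is reached along a segment of good points. This adds length at most $1/4\le c_0V/4$ when $V_0$ is large.

*Stage 3: penalizing the decision.* For the next $T'$ rounds, add the bump $\chi_{y_t,r}$ to the loss, where $x_t=(y_t,z_t)$. Then $f_t(x_t)\ge r^3$.

The candidate of a site $s$ stays at $s$ if $\|y_t-s\|\ge2r$. Otherwise it spends that round at $s+4re_1$, where $e_1$ is the first coordinate vector. In both cases it is good and at distance at least $2r$ from $y_t$. It is therefore a minimizer of value zero that satisfies Assumptions 1–3.

Each round displaces at most one candidate, so some candidate is displaced in at most $T'/N$ rounds. Its length in this stage is at most
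$$8rT'/N\le Cr^{q+1}T'/V^m=Cc_1^{q+1}V\le c_0V/4$$
for small $c_1$. Designate this candidate as $(x_t^*)$ and keep it still in the remaining rounds. Its steps are at most $c_0/2$, and its total length is at most $3c_0V/4$.

Stages 1 and 2 take at most $CV$ rounds. Because $T\ge V^2$, all three stages fit within $T$ rounds when $V_0$ is large. No round has negative regret, so
$$R_{\rm d}(T)\ge T'r^3=c_1^3\,V^{\frac{3(m+1)}{q+1}}\,(T')^{1-\frac3{q+1}}.$$
By the choice of $T'$, this gives (2).

*Unique minimizers.* A local algorithm has played or queried only finitely many points. Move each $y_t^*$ slightly along a flat direction of its round, so that it differs from the $y$-components of all these points. Then subtract from $f_t$ a bump centered at $y_t^*$ whose support contains none of them.

The algorithm's run is unchanged, and its regret can only increase. The point $x_t^*$ is now the unique minimizer, and its reduced Hessian is positive definite. For small enough moves and radii, the eigenvalues of the full Hessian there still have modulus at least $1/2$. The bounds on the steps, the variation and the initial error also persist. ∎

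**Remark 1.** Randomization does not restore $O(V_T+1)$ for local algorithms with a fixed number $k$ of evaluations per round when $m\ge2$. In the range of Theorem 1, their worst-case expected regret is $\Omega(V^{m\alpha'}T^{1-\alpha'})$, where $\alpha'=\min\{1,3/q\}$ and the constant may depend on $k$.

To see this, draw the signs independently and uniformly, so that the signed term has mean zero at $x_t$. Draw a uniform site $s$, and in Stage 3 subtract $\chi_{s,r}$ in place of adding a bump. Take $T'=\lceil V^m/2\rceil$ if $q\le2$ and $T'=\lceil T/2\rceil$ otherwise, with $r=c_1(V^m/T')^{1/q}$. For small $c_1$, Assumption 1 holds at $s$ and $N\ge2(k+1)T'$. With probability at least $1/2$, no point played or queried in Stage 3 meets the bump. The expected regret is thus at least $T'r^3/2$.

## IV. The Tilted Leader Method

We now match Theorem 1, allowing time-varying constraints. Translate so that $x_0=0$, and let $U=1+\gamma+V_T$.

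### A. Work function

Put $S_{-1}=\{0\}$ and $w_{-1}(0)=0$. For $u\in S_t$, define
$$w_t(u)=\min_{u'\in S_{t-1}}\big[w_{t-1}(u')+\|u-u'\|\big].$$
This is the length of the shortest path from $0$ through $S_0,\dots,S_t$ that ends at $u$. The function $w_t$ is continuous, $w_t(u)\ge\|u\|$, and $w_t(x_t^*)\le U$. For a 1-Lipschitz $\phi:\mathbb R^n\to\mathbb R$, let
$$\Phi_t(\phi)=\inf_{S_t}(w_t+\phi),\qquad \Delta_t(\phi)=\Phi_t(\phi)-\Phi_{t-1}(\phi).$$
We identify a vector $\theta$ with the function $u\mapsto\theta^\top u$.

**Definition 1.** For $\|\theta\|\le1/4$, a *$\theta$-leader* for round $t$ is a minimizer of $w_{t-1}(u)+\theta^\top u$ over $S_{t-1}$.

Leaders exist because $S_{t-1}$ is closed and the objective is at least $\frac34\|u\|$. Comparison with $x_{t-1}^*$ shows that they have norm at most $2U$.

**Lemma 3.** *Let $\phi$ be 1-Lipschitz. Then $\Delta_t(\phi)\ge0$ and $\sum_{t=1}^T\Delta_t(\phi)\le2U$. If $x$ is a $\theta$-leader for round $t$, then*
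$$\Delta_t(\phi)\ge\inf_{u\in S_t}\big[\phi(u)-\phi(x)-\theta^\top(u-x)\big]. \tag{3}$$

*Proof.* Nonnegativity follows from $\|u-u'\|+\phi(u)\ge\phi(u')$. The sum telescopes, with $\Phi_0(\phi)\ge\phi(0)$ and $\Phi_T(\phi)\le w_T(x_T^*)+\phi(x_T^*)\le2U+\phi(0)$. For $u\in S_t$,
$$w_t(u)+\theta^\top u\ge\Phi_t(\theta)\ge\Phi_{t-1}(\theta)=w_{t-1}(x)+\theta^\top x.$$
Combining this with $\Phi_{t-1}(\phi)\le w_{t-1}(x)+\phi(x)$ gives (3). ∎

The map $\theta\mapsto\Phi_{t-1}(\theta)$ is concave, and every $\theta$-leader is a supergradient of it. Hence the leader $X_t(\theta)$ is unique for almost every $\theta$, and is measurable. Let $\mathbb E$ denote the average over $\|\theta\|\le1/4$.

**Lemma 4.** *There are $\theta_t$ and a $\theta_t$-leader $x_t$ such that*
$$|g(x_t)|\le(n+1)\,\mathbb E|g(X_t)|\quad\text{for every affine } g:\mathbb R^n\to\mathbb R. \tag{4}$$

*Proof.* The variables $g(X_t)$ form a subspace of $L^1$ of dimension $k\le n+1$. Auerbach's lemma states that every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. Let $g_1,\dots,g_k$ represent such a basis. Every affine $g$ can then be written as $g_0+\sum_ic_ig_i$, where $|c_i|\le\mathbb E|g(X_t)|$ and $g_0(X_t)=0$ almost surely.

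The possible functions $g_0$ form a finite-dimensional space, so almost surely they all vanish at $X_t$. Also, $\sum_i|g_i(X_t)|\le k$ with positive probability, since its mean is $k$. Any outcome with both properties satisfies (4). ∎

> **Algorithm 1 (Tilted Leader).**
> **Parameters:** $h,L,\beta,l$, used only to define the sets $S_t$.
> Play $x_0$. For $t=1,2,\dots$:
> 1. Form $S_{t-1}$ and $w_{t-1}$ from the previous round.
> 2. Play a leader $x_t$ that satisfies (4).

### B. Constraint violation

Let $\delta_t=\operatorname{dist}(x_t,K_t)$.

**Lemma 5.** *Algorithm 1 satisfies $\sum_{t=1}^T\delta_t\le16(n+1)2^nU$.*

*Proof.* Choose an affine $g$ that vanishes on $K_t$, has a gradient $e$ of norm one, and satisfies $g(x_t)=\delta_t$. Apply (3) to $X_t(\theta)$ with $\phi=\theta\pm e/4$. Since $S_t\subseteq K_t$, this gives
$$|g(X_t(\theta))|\le4\big[\Delta_t(\theta+e/4)+\Delta_t(\theta-e/4)\big].$$
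By (4), $\delta_t$ is at most $8(n+1)2^n$ times the average of $\Delta_t(\vartheta)$ over $\|\vartheta\|\le1/2$. Summing over $t$ and applying Lemma 3 completes the proof. ∎

### C. Separating cones

By Lemma 3, each test function $\phi$ has a total budget of $2U$. We show that a large loss draws on the budgets of many test functions at once. Fix
$$\sigma=2^{-n},\quad \varepsilon=\frac{\sigma^3}{200},\quad \kappa=\frac{2L}h,\quad r=\min\Big\{1,\frac\beta3,\frac\varepsilon\kappa\Big\},\quad r'=\frac{\sigma r}4,\quad \Lambda=\frac6\sigma .$$
Write $u_I$ for the coordinates of $u$ in an index set $I$. For $I\subseteq J\subseteq\{1,\dots,n\}$ with $|J|=m$, and for $y\in\mathbb R^J$ and $\|\vartheta\|\le1/2$, define
$$\psi(u)=\|u_I-y_I\|+\Lambda\big(\|u_J-y\|-r'\big)_+,\qquad \phi_{I,J,y,\vartheta}(u)=\vartheta^\top u+\frac{\psi(u)}{2(1+\Lambda)}.$$
The first term of $\psi$ is a cone, and the second localizes it. Each $\phi_{I,J,y,\vartheta}$ is 1-Lipschitz. Let
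$$\Gamma_t=\delta_t+\sum_{I,J}\int_{\|y\|\le5U}\int_{\|\vartheta\|\le1/2}\Delta_t(\phi_{I,J,y,\vartheta})\,d\vartheta\,dy.$$
Lemmas 3 and 5 give
$$\sum_{t=1}^T\Gamma_t\le CU^{m+1}. \tag{5}$$

Fix a round $t$, and let $\bar x$ be the projection of $x_t$ onto $K_t$. Then $\|\bar x\|\le\|x_t^*\|+\|x_t-x_t^*\|\le4U$. Put $Z=S_t-\bar x\subseteq\ker A_t$ and $d=\min_{v\in Z}\|v\|$.

**Lemma 6.** *The following hold.*

1. *If $d\ge r$, then $d\le C\Gamma_t$.*
2. *Let $E\subseteq\ker A_t$ be a subspace of dimension $k\ge1$, let $\nu\in E$ and $s>0$, and suppose that $\rho:=\max\{s,\|\nu\|\}\le\sigma r'/12$. If every $v\in Z$ with $\|v\|<r$ satisfies*
$$s^2\le\nu^\top v+\varepsilon\|v\|^2,\qquad \operatorname{dist}(v,E)\le\varepsilon s^2/\rho+\kappa\|v\|^2, \tag{6}$$
*then $s^{k+1}\le C\Gamma_t$.*

*Proof.* For part 1, take $E=\ker A_t$ and $k=m$.

*Choice of coordinates.* By the Cauchy–Binet formula, a matrix with orthonormal columns and at most $n$ rows has a maximal square submatrix whose determinant has modulus at least $2^{-n/2}$. The singular values of this submatrix are at most one, so each is at least $2^{-n/2}$. Apply this first to $\ker A_t$ and then to $\{v_J:v\in E\}$. We obtain $I\subseteq J$ with $|I|=k$, $|J|=m$ and
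$$\|v_J\|\ge\sigma\|v\|\ \text{ on }\ker A_t,\qquad \|v_I\|\ge\sigma\|v\|\ \text{ on }E.$$

*Reduction to a volume estimate.* For $\|\eta\|\le\sigma/4$ and $\|y-\bar x_J\|\le r'$, put
$$\vartheta=\theta_t+\frac\eta{2(1+\Lambda)},\qquad D(v)=\psi(\bar x+v)-\psi(\bar x)+\eta^\top v.$$
These $y$ and $\vartheta$ lie in the domain of integration of $\Gamma_t$. Replacing $x_t$ by $\bar x$ in (3) costs at most $\delta_t$, so
$$\inf_ZD\le2(1+\Lambda)\big[\Delta_t(\phi_{I,J,y,\vartheta})+\delta_t\big].$$
Suppose that for every $\eta$ we have $\inf_ZD\ge\tau$ on a set of points $y$ of volume at least $\mathcal V$. Integrating over $y$ and $\eta$ then gives
$$\tau\mathcal V\le C\Gamma_t. \tag{7}$$

*Far points.* If $v\in Z$ and $\|v\|\ge r$, then
$$D(v)\ge-\|v\|+\Lambda\big(\sigma\|v\|-2r'\big)-\|v\|\ge\|v\|. \tag{8}$$
This holds for the whole ball of points $y$, so (7) proves part 1.

*Choice of apexes.* For part 2, fix $\eta$ and let $z=\bar x_I-y_I$, padded with zeros when needed. Define $G(z)=\Pi_E(z+\|z\|\eta)$, where $\Pi_E$ is the orthogonal projector onto $E$.

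The linear map $z\mapsto\Pi_Ez$ is the adjoint of $v\mapsto v_I$ on $E$, so its singular values lie in $[\sigma,1]$. The remaining term of $G$ is $(\sigma/4)$-Lipschitz. By the contraction principle, $G$ is a 2-Lipschitz bijection from $\mathbb R^I$ to $E$, and $\|z\|\le2\|G(z)\|/\sigma$.

Consider the points $y$ for which
$$G(z)\in[1,2]\,\nu+\{e\in E:\|e\|\le\varepsilon s\},\qquad \|y_{J\setminus I}-\bar x_{J\setminus I}\|\le r'/2. \tag{9}$$
They satisfy $\|z\|\le6\rho/\sigma\le r'/2$, and hence $\|y-\bar x_J\|\le r'$. The first set in (9) contains a ball of radius $\varepsilon s$ and a cylinder of that radius and length $\|\nu\|$. The points $y$ therefore fill a volume $\mathcal V\ge c\rho s^{k-1}$.

We claim that $\inf_ZD\ge\tau:=\varepsilon s^2/\rho$ for each of them. Part 2 then follows from (7). Since $\tau\le r$, the far points are covered by (8).

*Near points.* Suppose that $v\in Z$, $\|v\|<r$ and $D(v)<\tau$. Then $\|v_I+z\|<\|z\|+\tau-\eta^\top v$. Squaring gives
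$$\|v_I\|^2+2(z+\|z\|\eta)^\top v<2\|z\|\tau+2\tau^2+2\|\eta\|^2\|v\|^2.$$
Let $\omega=\operatorname{dist}(v,E)$. From $\|v_I\|\ge\sigma\|v\|-2\omega$, we get $\|v_I\|^2\ge\frac12\sigma^2\|v\|^2-4\omega^2$. Also, $(z+\|z\|\eta)^\top v\ge G(z)^\top v-2\|z\|\omega$. It follows that
$$\tfrac38\sigma^2\|v\|^2+2G(z)^\top v<4\omega^2+4\|z\|\omega+2\|z\|\tau+2\tau^2. \tag{10}$$

Let $\Xi=\varepsilon(s^2+\|v\|^2)$. By (6), together with $s\le\rho\le r$ and $\kappa r\le\varepsilon$, each of $\omega^2$, $\rho\omega$, $\rho\tau$ and $\tau^2$ is at most $\Xi$. By (6) and (9), $G(z)^\top v\ge s^2-3\Xi$. Substituting these bounds and $\|z\|\le6\rho/\sigma$ into (10) yields
$$\tfrac38\sigma^2\|v\|^2+2s^2<\frac{48\,\Xi}\sigma=\tfrac6{25}\sigma^2\big(s^2+\|v\|^2\big).$$
This is impossible, which proves the claim. ∎

### D. Regret upper bound

**Theorem 2.** *On every instance satisfying the assumptions of Section II-B, and for every $T$, Algorithm 1 achieves*
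$$\sum_{t=1}^T|f_t(x_t)-f_t(x_t^*)|\le C\Big[(V_T+1)^{m+1}+(V_T+1)^{(m+1)\alpha}\,T^{1-\alpha}\Big],$$
$$\mathrm{Vio}(T)\le C(V_T+1).$$
*The constant does not depend on $\bar v$. If the constraints are time-invariant, then $\mathrm{Vio}(T)=0$.*

*Proof.* The violation bounds follow from Lemma 5 and from $x_t\in S_{t-1}$. For the regret, it suffices to prove
$$|f_t(x_t)-f_t(x_t^*)|\le C(\Gamma_t+\Gamma_t^\alpha), \tag{11}$$
because (5) and Hölder's inequality then give the result.

Let $\xi\in Z$ have norm $d$, and put $u=\bar x+\xi\in S_t$. If $\max\{d,\delta_t\}\ge r$, then Assumption 3 and part 1 of Lemma 6 bound the left side of (11) by $l(d+\delta_t)\le C\Gamma_t$. Assume from now on that $d,\delta_t<r$.

Let $e_1,\dots,e_m$ be orthonormal eigenvectors of the reduced Hessian $\tilde H$ at $u$, with eigenvalues $0\le\lambda_1\le\dots\le\lambda_m\le M$. Choose their signs so that $\xi_i:=e_i^\top\xi\ge0$. Since $\nabla f_t(u)^\top\xi=0$, Taylor's formula and Lemma 1 give
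$$|f_t(x_t)-f_t(u)|\le C\delta_t+C\sum_{i=1}^m\big(\lambda_i\xi_i^2+\xi_i^3\big). \tag{12}$$

Let $E_0=\operatorname{span}(e_1,\dots,e_q)$, let $P$ be the orthogonal projector onto the span of the remaining eigenvectors, and put $\zeta=\|P\xi\|$. Every $v\in Z$ satisfies $\|v-\xi\|\le2\|v\|$. For $\|v\|<r$, parts 2 and 3 of Lemma 1 therefore yield
$$\|\tilde H(v-\xi)\|\le2L\|v\|^2,\qquad \|P(v-\xi)\|\le\kappa\|v\|^2. \tag{13}$$
Fix a constant $\mu\in(0,1]$ with $\mu\max\{\kappa,2L+1\}\le\varepsilon$ and $\sqrt{\mu(M+1)}\le\sigma r'/12$. The second condition ensures that $\rho\le\sigma r'/12$ in both applications of Lemma 6 below.

*Curved directions.* If $\zeta>0$, take
$$E=E_0\oplus\operatorname{span}(P\xi),\qquad \nu=\mu P\xi/\zeta,\qquad s^2=\mu\zeta.$$
By (13), $\operatorname{dist}(v,E)\le\kappa\|v\|^2$ and $s^2\le\nu^\top v+\mu\kappa\|v\|^2$. Thus (6) holds, and Lemma 6 gives $\zeta^{(q+2)/2}\le C\Gamma_t$. Since $\zeta\le1$ and $(q+2)\alpha\le4$, we obtain
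$$\zeta^2\le C\Gamma_t^\alpha. \tag{14}$$
This is also true when $\zeta=0$. It bounds every term of the sum in (12) with $\xi_i\le\zeta/(\varepsilon\sqrt\mu)$, and these include all terms with $i>q$.

*Flat directions.* Consider $i\le q$ with $\xi_i>\zeta/(\varepsilon\sqrt\mu)$, and take
$$E=E_0,\qquad \nu=\mu\lambda_ie_i,\qquad s^2=\mu\big(\lambda_i\xi_i+\xi_i^2\big).$$
By (13) and $\xi_i\le d\le\|v\|$, we have $s^2\le\nu^\top v+\mu(2L+1)\|v\|^2$. Moreover, $s\ge\sqrt\mu\,\xi_i$ and $s^2\ge\|\nu\|\xi_i$, so $s^2/\rho\ge\sqrt\mu\,\xi_i$. Hence
$$\operatorname{dist}(v,E_0)\le\zeta+\kappa\|v\|^2\le\varepsilon s^2/\rho+\kappa\|v\|^2.$$
Thus (6) holds again, and $s^{q+1}\le C\Gamma_t$. Since $s\le1$ and $(q+1)\alpha\le3$,
$$\lambda_i\xi_i^2+\xi_i^3=s^2\xi_i/\mu\le Cs^3\le C\Gamma_t^\alpha.$$
Together with (12) and (14), this proves (11). ∎

Combining the two theorems gives the minimax rate.

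**Corollary 1.** *If $l\ge C_nh^2/L$ and $V_0\le V\le T^{1/(m+1)}$, then*
$$\mathcal R(T,V)=\Theta\big(V^{(m+1)\alpha}\,T^{1-\alpha}\big).$$
*The rate is the same for fixed and for time-varying constraints. For such $l$ and $V=V(T)\ge V_0$, we have $\mathcal R(T,V)=o(T)$ if and only if $V=o(T^{1/(m+1)})$.*

The last statement also uses the monotonicity of $\mathcal R$ in $V$.

**Remark 2.** The violation bound has optimal order in the same range. For $\lfloor V/\bar v\rfloor$ rounds, translate a fixed loss from Section III, together with its constraint, by $\pm\bar v$ along $z_1$. Choose the sign that puts the constraint farther from $x_t$. Each of these rounds has violation at least $a\bar v$.

**Remark 3.** Apart from the closedness of $S_t$, the upper bound uses Assumption 1 only through part 2 of Lemma 1. The losses of Section III can also be restricted to $z=0$. For any $1\le q\le m$, the same rate therefore holds for unconstrained problems on $\mathbb R^m$ when Assumption 1 is replaced by the condition that at most $q$ Hessian eigenvalues at the optimum are below $h$. Taking $q=m$ gives the deterministic minimax regret with no nondegeneracy assumption.

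## V. Example

OPEN-M itself already fails on a fixed problem with a single stationary point. For $0<\epsilon\le1$, consider at every round
$$\min_{y,z}\ \epsilon^2\sqrt{\epsilon^2+y^2}+\sin y\sin z\quad\text{s.t.}\quad z=0.$$
The optimum is the origin, so $V_T=0$. The Hessian there is $\left[\begin{smallmatrix}\epsilon&1\\1&0\end{smallmatrix}\right]$, and Assumption 1 holds with $h=1/2$. The first and third derivatives are bounded uniformly in $\epsilon$. Assumptions 2 and 3 therefore hold with $L$ and $l$ independent of $\epsilon$.

Choose $\beta<h/(2L)$ and $\epsilon\le\min\{1,\beta\}$, and start at $(\epsilon,0)$. All conditions of the two regret theorems in [1] are then met. The equality-constrained Newton update is $y\mapsto-y^3/\epsilon^2$, so the iterates alternate between $(\epsilon,0)$ and $(-\epsilon,0)$. The Hessian and the KKT matrix are invertible at both points, and
$$R_{\rm d}(T)=(\sqrt2-1)\,\epsilon^3\,T.$$

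Corollary 1 shows how much any deterministic replacement can recover. The table lists some cases within its range of validity.

| Variables $n$ | Constraints $p$ | Minimax regret | Sublinear if and only if |
|---|---|---|---|
| $n\ge2$ | $1$ | $V^n$ | $V=o(T^{1/n})$ |
| $n\ge2$ | $n-1$ | $V^2$ | $V=o(T^{1/2})$ |
| $4$ | $2$ | $V^3$ | $V=o(T^{1/3})$ |
| $6$ | $3$ | $V^3T^{1/4}$ | $V=o(T^{1/4})$ |
| $10$ | $5$ | $V^3T^{1/2}$ | $V=o(T^{1/6})$ |

These examples rely on an indefinite Hessian. For convex losses, Assumption 1 passes to the reduced Hessian and the obstruction disappears.

## VI. Conclusion

We determined, in fixed dimension and up to constants, the deterministic minimax regret under the hypotheses proposed for OPEN-M. An invertible Hessian leaves up to $\min\{p,n-p\}$ flat feasible directions. A single such direction rules out $O(V_T+1)$ regret, and three force polynomial growth in the horizon at bounded variation. A tilted work-function leader attains the optimal regret together with $O(V_T+1)$ constraint violation.

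The algorithm needs all admissible global minimizers of past rounds, and our constants grow at least exponentially with the dimension. The sharp dependence on the dimension and the exact rate for randomized local algorithms are not settled here.

## References

[1] J.-L. Lupien and A. Lesage-Landry, "An online Newton's method for time-varying linear equality constraints," arXiv:2212.02748, 2022.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[3] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. IEEE CDC*, 2016.

[4] T. Yang, L. Zhang, R. Jin, and J. Yi, "Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient," in *Proc. ICML*, 2016.

[5] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," in *Proc. NeurIPS*, 2017.

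[6] T. Chen, Q. Ling, and G. B. Giannakis, "An online convex optimization approach to proactive network resource allocation," *IEEE Trans. Signal Process.*, vol. 65, no. 24, 2017.

[7] A. Lesage-Landry, J. A. Taylor, and I. Shames, "Second-order online nonconvex optimization," arXiv:2001.10114, 2020.

[8] A. S. Suggala and P. Netrapalli, "Online non-convex learning: Following the perturbed leader is optimal," in *Proc. ALT*, 2020.

[9] A. Borodin, N. Linial, and M. E. Saks, "An optimal on-line algorithm for metrical task system," *J. ACM*, vol. 39, no. 4, 1992.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] M. Sellke, "Chasing convex bodies optimally," arXiv:1905.11968, 2019.

[12] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," arXiv:1905.11877, 2019.

[13] D. Sarkar and A. Chakrabartty, "Nested convex-body chasing for online optimization with evolving feasible sets," arXiv:2608.29074, 2026.

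[14] A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. W. Mahoney, "Sampling algorithms and coresets for $\ell_p$ regression," *SIAM J. Comput.*, vol. 38, no. 5, 2009.

[15] L. A. Caffarelli and X. Cabré, *Fully Nonlinear Elliptic Equations*. American Mathematical Society, 1995.
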